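# Sharp Finite-Sample Stability of Kronecker Covariance Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker coVariance Neural Networks (KVNNs) process a multivariate time series through its lagged covariances, which must be estimated from data. For $N$ series and $M>NT$ independent sub-Gaussian windows of length $T$, the available guarantee bounds the resulting error of a $P$-Lipschitz filter by $\mathcal O_P(PNT^{3/2}/\sqrt M)$. Under the same hypotheses, we prove the rate $P\sqrt{NT/M}$. Our bound holds simultaneously for all filters and inputs, has a form valid at every sample size, and allows $N$ to be replaced by an effective rank. A lower bound matches it up to a universal constant. We also extend it to windows taken from a single trajectory. Finally, for a fixed filter on Gaussian data, we show that cancellation across lags reduces the leading dependence on the window length to $\sqrt{\log T}$.

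**Index Terms.** Covariance neural networks, lagged covariances, stability.

## I. INTRODUCTION

Covariance neural networks use an estimated covariance matrix as a graph, so their outputs carry sampling noise [2], [3]. Cavallo, Georgoutsos and Isufi [1] introduced KVNNs to bring delayed correlations into this framework. They write the spatiotemporal covariance as a sum of $2T-1$ Kronecker products and filter each product separately. Their main theorem bounds the output error on a unit input by

$$\mathcal O_P\big(PNT^{3/2}/\sqrt M\big).\tag{1}$$

This guarantee requires on the order of $N^2T^3$ windows for a given accuracy. We show that $NT$ windows suffice. Two obstacles must be overcome. First, Lipschitz functions of matrices are not Lipschitz in the spectral norm with a dimension-free constant. Second, for general sub-Gaussian windows, averaging over time need not improve the estimate of a given lag. We address the first through the randomness of the perturbation, and the second by controlling all lags jointly.

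**Related works.** The closest result is (1), which to our knowledge has not been improved. The subsequent work [4] studies transferability of filters built on the lag-zero covariance. Existing tools do sharpen (1): Aleksandrov and Peller [5, Sec. 11] show that the worst-case loss for Lipschitz functions of $N\times N$ matrices is logarithmic. Combining this with covariance concentration [6] on each block gives $PT\log(eN)\sqrt{N/M}$. Our bound is smaller by a further factor $\sqrt T\log(eN)$. Koltchinskii [7] avoids the logarithm for functions of sample covariances under stronger, Besov-type smoothness. Gains from averaging over time are known under convex concentration or Hanson–Wright inequalities [8], [9], neither of which follows from the hypotheses of [1].

Our proofs borrow the block diagonalization of [1], the dyadic treatment of operator functions in [5], [7], and the variational method of [10], [11]. They also use van Handel's comparison theorem [12] and the Gaussian coupling of Hua, Song and Tudose [13]. Chen and Sanz-Alonso [14] used that coupling to split moment tensors into a Gaussian term and a correction, obtaining Frobenius-norm bounds. We use the quadratic case of their splitting.

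**Contributions.**

**(C1)** We prove a dimension-free stability bound, uniform over filters, that improves (1) by a factor $T\sqrt N$ with no additional hypothesis.

**(C2)** We show that this bound is sharp for all window lengths $T\ge2$ and all sample sizes. If $2\le N\le T$ and $M\ge NT$, no other estimator achieves a better rate.

**(C3)** We extend the bound to dependent windows, and obtain a nearly $T$-free rate for fixed filters on Gaussian data.

## II. LAGGED COVARIANCES

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\langle X,Y\rangle=\operatorname{tr}X^{\mathsf H}Y$. The symbols $\lesssim,\gtrsim$ hide universal constants. For a real matrix $Z$, let $Z^s=(Z+Z^\top)/2$ and $Z^a=(Z-Z^\top)/2$.

Consider a zero-mean, wide-sense stationary process in $\mathbb R^N$ with lagged covariances $C_\tau=\mathbb E\,x_{t+\tau}x_t^\top$. We observe $M$ windows $\tilde x_m=(x_{m,1},\dots,x_{m,T})\in\mathbb R^{NT}$. As in [1], each lag is estimated by averaging a block diagonal of the sample covariance:

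$$\hat C_\tau=\frac1{M(T-\tau)}\sum_{m=1}^M\sum_{t=1}^{T-\tau}x_{m,t+\tau}x_{m,t}^\top,\qquad E_\tau=\hat C_\tau-C_\tau .\tag{2}$$

Let $D_\tau\in\mathbb R^{T\times T}$ have ones on its $\tau$-th superdiagonal and zeros elsewhere. The Kronecker pairs $(A_r,B_r)$ are

$$(I_T,C_0),\qquad(D_\tau+D_\tau^\top,\,C_\tau^s),\qquad(D_\tau^\top-D_\tau,\,C_\tau^a),\qquad 1\le\tau<T.$$

Replacing $C_\tau$ by $\hat C_\tau$ defines $\hat B_r$. All the products $A_r\otimes B_r$ and $A_r\otimes\hat B_r$ are real symmetric, and $\|A_r\|\le2$.

## III. KRONECKER COVARIANCE FILTERS

A Kronecker coVariance Filter (KVF) of order $K$ has one response $h_r(\gamma)=\sum_{k=0}^Kh_{kr}\gamma^k$ per pair. On an input $\tilde x$, its ideal and actual outputs are

$$u_0=\sum_rh_r(A_r\otimes B_r)\tilde x,\qquad u=\sum_rh_r(A_r\otimes\hat B_r)\tilde x .$$

A KVNN alternates banks of KVFs with a pointwise nonlinearity.

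The responses are usually trained on the same data that produce (2). We therefore study the worst-case error

$$\Delta=\sup_{(h_r)}\Big\|\sum_r\big[h_r(A_r\otimes\hat B_r)-h_r(A_r\otimes B_r)\big]\Big\|,$$

where each $h_r$ ranges over all 1-Lipschitz functions $\mathbb R\to\mathbb R$.

## IV. THEORETICAL ANALYSIS

We begin with the main bound, then turn to its optimality and two extensions. The Appendix contains the proofs.

### A. STABILITY ANALYSIS

**Assumption 1.** Each $h_r$ is $P$-Lipschitz on an interval that includes the spectra of $A_r\otimes B_r$ and $A_r\otimes\hat B_r$.

This is the filter assumption of [1]. Continuing each response as a constant on either side of its interval shows that $\|u-u_0\|\le P\Delta\|\tilde x\|$.

**Assumption 2.** The windows are independent, and there is a nonzero $N\times N$ matrix $\Sigma\succeq0$ such that

$$\mathbb E\exp(a^\top\tilde x_m)\le\exp\big(\tfrac12a^\top(I_T\otimes\Sigma)a\big)\quad\text{for all }a\in\mathbb R^{NT}.$$

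We denote the effective rank by $\rho=\operatorname{tr}\Sigma/\|\Sigma\|\in[1,N]$. Windows with covariance $\tilde C_0$ and sub-Gaussian constant $\kappa$, as in [1], satisfy Assumption 2 with $\Sigma=c\kappa^2\|\tilde C_0\|I_N$ for a universal $c$. The same factor $\kappa^2\|\tilde C_0\|$ is hidden in (1).

**Theorem 1.** *Under Assumption 2, for all $N,T,M\ge1$ and $p\ge2$,*

$$\|\Delta\|_{L^p}\lesssim\|\Sigma\|\left(\sqrt{\frac{p\rho T}{M}}+\frac{p\rho\log(eT)}{M}\right).\tag{3}$$

*In particular, if $M\ge p\rho$, then with probability at least $1-e^{-p}$,*

$$\|u-u_0\|\lesssim P\|\Sigma\|\sqrt{\frac{p\rho T}{M}}\,\|\tilde x\|\tag{4}$$

*simultaneously for all inputs and all KVFs, of any order, that satisfy Assumption 1.*

Thus (1) improves to $\mathcal O_P(P\sqrt{NT/M})$, and the condition $M>NT$ relaxes to $M\ge N$. No eigenvalue gap is needed, and trained coefficients are covered.

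The bound passes to networks by the argument of [15]. Suppose there are $L$ layers with at most $F$ features each, the nonlinearity is 1-Lipschitz and vanishes at zero, and all true and estimated filters have norm at most $b$. For input features of norm at most one, the largest feature error at layer $\ell$ obeys $\delta_\ell\le Fb\,\delta_{\ell-1}+FP\Delta(Fb)^{\ell-1}$. Hence $\delta_L\le LF^Lb^{L-1}P\Delta$.

### B. OPTIMALITY

**Theorem 2.** *Let $T\ge2$, let $1\le\rho\le N$ be an integer, and let $\Sigma=\operatorname{diag}(I_\rho,0)$.*

*(a) For Gaussian white noise with covariance $\Sigma$ and every $M\ge1$,*

$$\mathbb E\Delta\gtrsim\sqrt{\rho T/M}+\rho\log(eT)/M .$$

*This remains true if the supremum in $\Delta$ is taken over KVFs of order two that satisfy Assumption 1 with $P=1$.*

*(b) Let $\rho\ge2$. There are a KVF of order three and a unit input with the following property. For every $M\ge\rho T$, there are two stationary processes satisfying Assumption 2 such that every estimator of $u_0$ has error*

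$$\gtrsim\sqrt{T\min(\rho,T)/M}$$

*with probability at least $1/4$ under one of them. The responses are 1-Lipschitz on a fixed interval whose interior contains the true spectra.*

Part (a) shows that both terms of (3), including the logarithm, are necessary. Part (b) shows that for $\rho\le T$, the rate cannot be improved by fixing the filter and input in advance or by changing the estimator.

### C. DEPENDENT WINDOWS

In practice, all windows come from one time series. The rate persists for linear processes.

**Theorem 3.** *Let $x_t=\sum_{s\in\mathbb Z}\Psi_{t-s}z_s$, where the $z_s$ are i.i.d. vectors with $\mathbb Ee^{a^\top z_s}\le e^{\|a\|^2/2}$ for all $a$, and $\sum_k\|\Psi_k\|_F^2<\infty$. Suppose $\Psi(\omega)=\sum_k\Psi_ke^{-ik\omega}$ satisfies $\Psi(\omega)\Psi(\omega)^{\mathsf H}\preceq\Sigma$ almost everywhere.*

*Then (3) holds when the windows are the $M$ consecutive disjoint segments of $x_1,\dots,x_{MT}$. If $M\ge2$ and (2) is instead averaged over all $MT-T+1$ overlapping windows, then (3) holds with $\log(eT)$ replaced by $1$.*

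This includes every centered stationary Gaussian process with bounded spectral density. The coordinates within each innovation may be dependent.

### D. FIXED FILTERS ON GAUSSIAN DATA

For Gaussian data and a fixed filter, the first-order errors at different lags partly cancel. To control the second-order error, let $\Lambda$ be the largest norm among the matrices $A_r\otimes B_r$ and $A_r\otimes\hat B_r$, and set

$$\beta=\max_r\sum_{k\ge2}\binom k2|h_{kr}|\Lambda^{k-2}.$$

**Theorem 4.** *Consider Assumption 2 with Gaussian windows, or either setting of Theorem 3 with Gaussian innovations, and let $M\ge\rho$. Fix an input and a KVF with $|h_r'|\le P$ on the convex hull of the spectrum of $A_r\otimes B_r$. For $p\ge2$, with probability at least $1-2e^{-p}$,*

$$\|u-u_0\|\lesssim(P\varepsilon+\beta\varepsilon^2)\|\tilde x\|,\qquad\varepsilon=p\|\Sigma\|\sqrt{\frac{\rho\log(eT)}M}.$$

The curvature term is $\mathcal O_P(1/M)$, so the leading factor $NT^{3/2}$ in (1) becomes $\sqrt{N\log(eT)}$.

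The logarithm is necessary in mean square. Take standard white noise, $h_r(\gamma)=\gamma$, and $\tilde x=e_1\otimes v$ with $\|v\|=1$. Then

$$\mathbb E\|u-u_0\|^2=\sum_\tau\mathbb E\|E_\tau v\|^2\ge\frac NM\sum_{k=1}^T\frac1k .$$

Letting $M\to\infty$ in Theorem 2(b) shows that Theorem 4 does not extend to all sub-Gaussian windows.

## V. CONCLUSION

We determined the worst-case expected sampling error of stationary Kronecker covariance filters up to a universal constant. The sufficient number of windows drops from order $N^2T^3$ to order $NT$, including for trained filters and for single trajectories of linear processes. When $\rho$ is much larger than $T$, our matching lower bound concerns only the estimator (2). The low-rank architecture of [1], which also estimates the temporal factors, is not covered.

## APPENDIX

We establish four lemmas before proving the theorems. By scaling, assume $\|\Sigma\|=1$, so $\operatorname{tr}\Sigma=\rho$. Set $\psi(t)=\sqrt t+t$ and $|\Theta|_\Sigma=\|\Sigma^{1/2}\Theta\Sigma^{1/2}\|_F$.

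Let $S=V\operatorname{diag}(w_j)V^{\mathsf H}$ be Hermitian and $f\in C^1(\mathbb R)$. The Daleckii–Krein formula [16, Ch. V] gives the derivative in a Hermitian direction $E$:

$$Df(S)[E]=V(L_f\circ V^{\mathsf H}EV)V^{\mathsf H},\qquad [L_f]_{jk}=\frac{f(w_j)-f(w_k)}{w_j-w_k},$$

where the quotient means $f'(w_j)$ if $w_j=w_k$. Define the norms

$$\nu_S(E)=\sup_{|f'|\le1}\|Df(S)[E]\|,\qquad \mathcal N_\tau(Z)=\nu_{C_\tau^s}(Z^s)+\nu_{iC_\tau^a}(iZ^a).$$

Then $\|E\|\le\nu_S(E)\le\|E\|_F$, and so $\|Z\|\le\mathcal N_\tau(Z)\le2\|Z\|_F$.

**Lemma 1.** *For Hermitian $S,E$ and 1-Lipschitz $f$, we have $\|f(S+E)-f(S)\|\le15\,\nu_S(E)$.*

*Proof.* Let $\epsilon=\|E\|>0$. For entire $g$, put $\mathcal R(g)=g(S+E)-g(S)-Dg(S)[E]$. With $G(z)=(z-S)^{-1}$, Cauchy's formula and the resolvent identity give

$$\mathcal R(g)=\frac1{2\pi i}\oint g(z)\,G(z)E(z-S-E)^{-1}E\,G(z)\,dz .\tag{5}$$

If $|g|\le b$ on the strip $|\operatorname{Im}z|\le s$, we can move the contour to the two boundary lines. On each line, $\|(z-S-E)^{-1}\|\le1/s$. Also $\int\|G(z)v\|^2|dz|=\pi/s$ for unit $v$, by the spectral theorem, and likewise for $G(z)^{\mathsf H}$. Testing (5) against two unit vectors and applying Cauchy–Schwarz yields

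$$\|\mathcal R(g)\|\le b\epsilon^2/s^2.\tag{6}$$

Let $\phi_s$ be the $N(0,s^2)$ density and $f_s=f*\phi_s$. This function is entire. On $\mathbb R$ it is 1-Lipschitz and within $s$ of $f$. Since $\int\phi_s(z-t)\,dt=1$ and $|\phi_s(x+iy)|=e^{y^2/(2s^2)}\phi_s(x)$,

$$|f_s(z)-f(\operatorname{Re}z)|\le2s\quad\text{for }|\operatorname{Im}z|\le s.$$

Thus (6) gives $\|\mathcal R(f_s-f_{2s})\|\le6\epsilon^2/s$. Moreover, (5) on the circle $|z|=s$ shows that $\mathcal R(f_s)=O(1/s)$ as $s\to\infty$. Summing over $s=2^j\epsilon$, $j\ge0$, we obtain $\|\mathcal R(f_\epsilon)\|\le12\epsilon$. Replacing $f$ by $f_\epsilon$ costs at most $2\epsilon$, so the total is at most $\nu_S(E)+14\epsilon$. ∎

Call a real random $N\times N$ matrix $Z$ *$n$-regular* if

$$\log\mathbb Ee^{\langle\Theta,Z\rangle}\le2|\Theta|_\Sigma^2/n\quad\text{for all real }\Theta\text{ with }|\Theta|_\Sigma\le n/4.\tag{7}$$

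**Lemma 2.** *Let $y=(y_t)$ be a finite centered Gaussian sequence in $\mathbb R^N$ with joint covariance $\preceq I\otimes\Sigma$. If the weights $a_t\in[0,1/n]$ sum to one, then $Z=\sum_ta_t(y_{t+\tau}y_t^\top-\mathbb Ey_{t+\tau}y_t^\top)$ is $n$-regular.*

*Proof.* Let $W=\sum_ta_te_{t+\tau}e_t^\top$, so that $\|W\|\le1/n$ and $\|W\|_F^2\le1/n$. Write $y=(I\otimes\Sigma^{1/2})Ug$, with $g$ standard Gaussian and $\|U\|\le1$. Then $\langle\Theta,Z\rangle$ is the centered quadratic form in $g$ with matrix

$$U^\top(W\otimes\Sigma^{1/2}\Theta\Sigma^{1/2})U.\tag{8}$$

It is therefore distributed as $\sum_j\lambda_j(g_j^2-1)$, where $\sum_j\lambda_j^2\le|\Theta|_\Sigma^2/n$ and $|\lambda_j|\le|\Theta|_\Sigma/n$. Now use $\log\mathbb Ee^{\lambda(g_j^2-1)}\le2\lambda^2$ for $|\lambda|\le1/4$. ∎

**Lemma 3.** *If $Z$ is $n$-regular, then $\|\mathcal N_\tau(Z)\|_{L^p}\lesssim\psi(p\rho/n)$ for all $\tau$ and $p\ge2$.*

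*Proof.* Let $(S,Z')$ be either $(C_\tau^s,Z^s)$ or $(iC_\tau^a,iZ^a)$. Diagonalize $S$ with $w_1\le\dots\le w_N$, and put

$$E=V^{\mathsf H}Z'V,\qquad\Gamma=V^{\mathsf H}\Sigma V,\qquad\mu_j=\Gamma_{jj}.$$

Then $0\le\mu_j\le1$ and $\sum_j\mu_j=\rho$. For complex $\Theta$, we have $\operatorname{Re}\langle\Theta,E\rangle=\langle\Theta_0,Z\rangle$, where $\Theta_0$ is $(\operatorname{Re}V\Theta V^{\mathsf H})^s$ or $(\operatorname{Im}V\Theta V^{\mathsf H})^a$, respectively. As $\Sigma$ is real symmetric, $|\Theta_0|_\Sigma\le|\Theta|_\Gamma$. Hence

$$\log\mathbb Ee^{\operatorname{Re}\langle\Theta,E\rangle}\le2|\Theta|_\Gamma^2/n\quad\text{if }|\Theta|_\Gamma\le n/4.\tag{9}$$

*Step 1: one mask.* A mask is a deterministic matrix with entries in $[-1,1]$. We claim that every mask $L$ satisfies

$$\mathbb Ee^{\lambda\|L\circ E\|}\le\exp(\rho+1+128\lambda^2/n),\qquad0<\lambda\le n/32.\tag{10}$$

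Set $\Theta(x,y)=L\circ xy^{\mathsf H}$, so that $x^{\mathsf H}(L\circ E)y=\langle\Theta(x,y),E\rangle$. Let $\pi$ be the law of $(\xi,\eta)\in\mathbb C^N\times\mathbb C^N$ whose real and imaginary coordinates are i.i.d. $N(0,1/\rho)$. For unit $x,y$, we have $|\Theta(x,y)|_\Gamma\le\|\Theta(x,y)\|_F\le1$. Orthogonality of the random coordinates gives

$$\mathbb E|\Theta(\xi,y)|_\Gamma^2\le\frac2\rho\sum_{j,k}\mu_j|y_k|^2=2,\qquad\mathbb E|\Theta(\xi,\eta)|_\Gamma^2\le\frac4{\rho^2}\sum_{j,k}\mu_j\mu_k=4,$$

and similarly $\mathbb E|\Theta(x,\eta)|_\Gamma^2\le2$.

Let $\Omega$ be the event that these three squared seminorms sum to at most $16$. It has probability at least $1/2$ and is invariant under separate sign changes of $\xi$ and $\eta$. Let $\pi'$ be the law of $(x+\xi,y+\eta)$ given $\Omega$. Under $\pi'$, we have $|\Theta|_\Gamma\le1+\sqrt{48}<8$. The sign symmetries give

$$\mathbb E_{\pi'}\Theta=\Theta(x,y),\qquad \mathrm{KL}(\pi'\|\pi)=\rho-\log\mathbb P(\Omega)\le\rho+1.$$

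By a change of measure and Jensen's inequality,

$$\int_{|\Theta|_\Gamma\le8}e^{\lambda\operatorname{Re}\langle\Theta,E\rangle}d\pi\ \ge\ \exp\big(\lambda\operatorname{Re}x^{\mathsf H}(L\circ E)y-\rho-1\big).$$

The left side does not depend on $x,y$, and by (9) its expectation is at most $e^{128\lambda^2/n}$. Maximizing over $x,y$ proves (10).

*Step 2: reduction to finitely many masks.* Split $1,\dots,N$ into consecutive groups, closing a group as soon as its $\mu$-mass reaches one. This produces $q\le2\rho$ groups, each of mass at most two. Write $j\sim k$ if $j,k$ share a group. Call the smallest and largest eigenvalues of each group *knots*, and let $d_j$ be the distance from $w_j$ to the nearest knot.

Given $f$ with $|f'|\le1$, split the entries of $L_f\circ E$ into three classes.

- Entries with $w_j=w_k$ form a block-diagonal matrix whose blocks are compressions of $E$ multiplied by $f'(w_j)$. Its norm is at most $\|E\|$.
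- Entries with $w_j\ne w_k$ and $j\sim k$ form a matrix of norm at most $(\sum_{j\sim k}|E_{jk}|^2)^{1/2}$.
- For every remaining entry, a knot lies in the closed interval between $w_j$ and $w_k$. Thus $Q_{jk}=d_j/(w_j-w_k)$, extended by zero outside this class, is a mask.

For the third class, write $f=f_0+f_1$, where $f_0$ interpolates $f$ linearly between consecutive knots. The divided differences of $f_0$ depend linearly on at most $2q-1$ slopes in $[-1,1]$. On this class they are therefore a convex combination of at most $2^{2q-1}$ masks that do not depend on $f$.

The function $f_1$ is 2-Lipschitz and vanishes at the knots, so $f_1(w_j)=s_jd_j$ with $|s_j|\le2$. Its contribution is $\operatorname{diag}(s_j)(Q\circ E)$ plus the adjoint of that matrix, which has norm at most $4\|Q\circ E\|$.

Including $Q$ and the all-ones mask, we obtain a deterministic family $\mathcal L$ of at most $2^{2q-1}+2\le16^\rho$ masks such that

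$$\nu_S(Z')\le6\max_{L\in\mathcal L}\|L\circ E\|+\Big(\sum_{j\sim k}|E_{jk}|^2\Big)^{1/2}.\tag{11}$$

*Step 3: moments.* If $X\ge0$ and $\mathbb Ee^{\lambda X}\le e^a$, then $\mathbb P(\lambda X>a+t)\le e^{-t}$, so $\|X\|_{L^p}\le(a+p)/\lambda$. Sum (10) over $\mathcal L$ and choose $\lambda=\min(\sqrt{np\rho},n)/32$. The maximum in (11) then has $L^p$ norm $\lesssim\psi(p\rho/n)$.

Next, $|e_je_k^\top|_\Gamma=\sqrt{\mu_j\mu_k}$. Applying (9) and the same moment estimate to the real and imaginary parts of $E_{jk}$ gives $\|E_{jk}\|_{L^p}\lesssim\sqrt{\mu_j\mu_k}\,\psi(p/n)$. Since $\sum_{j\sim k}\mu_j\mu_k\le2\rho$, Minkowski's inequality in $L^{p/2}$ bounds the $L^p$ norm of the last term in (11) by a constant times $\sqrt\rho\,\psi(p/n)\le\psi(p\rho/n)$. ∎

The next lemma is a consequence of [12] and [13, Prop. 3.3]. We include the construction of [13] for completeness.

**Lemma 4.** *There is a universal $c_0$ with the following property. Any random vector $z$ with $\mathbb Ee^{a^\top z}\le e^{\|a\|^2/2}$ for all $a$ can be coupled with $g\sim N(0,c_0^2I)$ so that*

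$$\mathbb E[g\mid z]=z,\qquad\operatorname{Cov}(g\mid z)\preceq c_0^2I .$$

*Proof.* Theorem 1.1 of [12] states the following. If $z$ is centered and $\mathbb P(|v^\top z|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $\mathbb E\varphi(z)\le\mathbb E\varphi(cg_0)$ for every convex $\varphi$, where $g_0$ is standard Gaussian and $c$ is universal. Our hypothesis implies these conditions. With $c_0=2c$, we get $\mathbb E\varphi(2z)\le\mathbb E\varphi(g)$.

Suppose first that $z$ takes finitely many values $z_j$, with probabilities $p_j>0$. Over tuples of affine functions $(l_j)$, minimize

$$\mathbb E\log\sum_jp_je^{l_j(g)}-\sum_jp_jl_j(z_j).$$

Adding a common affine function leaves this objective unchanged, so we may impose $\sum_jp_jl_j=0$. Then

$$\sum_jp_jl_j(z_j)=\tfrac12\sum_jp_jl_j(2z_j)\le\tfrac12\mathbb E\max_jl_j(g).$$

The objective is thus at least $\frac12\mathbb E\max_jl_j(g)+\log\min_jp_j$. This expected maximum is continuous, positively homogeneous, and positive unless all $l_j$ vanish. Hence a minimizer exists.

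At the minimizer, the first-order conditions say that $f_j=e^{l_j}/\sum_kp_ke^{l_k}$ satisfies $\mathbb Ef_j(g)=1$ and $\mathbb E\,gf_j(g)=z_j$. Also $\sum_jp_jf_j=1$. Given $z=z_j$, draw $g$ with density $f_j$ relative to $N(0,c_0^2I)$. This coupling has the required marginal and conditional mean. Since $f_j$ is log-concave, the conditional Lebesgue density is $e^{-\Phi}$ with $\nabla^2\Phi\succeq c_0^{-2}I$. By the Brascamp–Lieb inequality, its covariance is at most $c_0^2I$.

For general $z$, apply this to $z^{(k)}=\mathbb E[z\mid\mathcal F_k]$, where the increasing finite $\sigma$-fields $\mathcal F_k$ generate $\sigma(z)$. Jensen's inequality preserves the hypothesis. The resulting pairs have uniformly bounded fourth moments, so a subsequence converges in law to a coupling $(z,g)$. For bounded continuous $\chi\ge0$ and unit $v$, uniform integrability lets us pass to the limit in

$$\mathbb E\,\chi(z)(g-z)=0,\qquad\mathbb E\,\chi(z)\big[(v^\top(g-z))^2-c_0^2\big]\le0.$$

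These relations give the claim. ∎

### PROOF OF THEOREM 1

Diagonalize $A_r$ unitarily. Then $A_r\otimes B_r$ becomes block diagonal with blocks $\theta S$, where $\theta\in[-2,2]$, and $S=B_r$ in the symmetric case or $S=iB_r$ in the skew case. The same unitary works for $\hat B_r$. Applying Lemma 1 to the 2-Lipschitz functions $h_r(\theta\,\cdot)$ gives

$$\Delta\le30\sum_{\tau=0}^{T-1}\mathcal N_\tau(E_\tau).\tag{12}$$

Put $H=I_T\otimes\Sigma^{1/2}$. By Assumption 2, $\tilde x_m$ lies almost surely in the range of $H$, and $z_m=H^\dagger\tilde x_m$ satisfies the hypothesis of Lemma 4. Couple each $z_m$ with a Gaussian $g_m$, independently over $m$. Define

$$J_m=\operatorname{Cov}(g_m\mid z_m)-\mathbb E\operatorname{Cov}(g_m\mid z_m),\qquad R=\frac1M\sum_mHJ_mH .$$

The $J_m$ are independent and centered, with $\|J_m\|\le c_0^2$.

Let $Z_\tau$ be the estimator (2) computed from the Gaussian windows $Hg_m$, minus its mean. Since $\mathbb E[g_mg_m^\top\mid z_m]=z_mz_m^\top+\operatorname{Cov}(g_m\mid z_m)$,

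$$E_\tau=\mathbb E[Z_\tau\mid(z_m)]-\bar R_\tau,\qquad\bar R_\tau=\frac1{T-\tau}\sum_{t=1}^{T-\tau}R_{t+\tau,t},$$

where $R_{t',t}$ denotes an $N\times N$ block. By Lemma 2, $Z_\tau/c_0^2$ is $n_\tau$-regular with $n_\tau=M(T-\tau)$. Conditional Jensen, Lemma 3 and (12) yield

$$\|\Delta\|_{L^p}\lesssim\sum_\tau\psi(p\rho/n_\tau)+\Big\|\sum_\tau\|\bar R_\tau\|_F\Big\|_{L^p}.\tag{13}$$

The first sum is at most $2\sqrt{p\rho T/M}+p\rho\log(eT)/M$.

For the second sum, we regroup the blocks by columns. Let $R_{\cdot t}$ be the $t$-th block column. By Cauchy–Schwarz and $\sum_{k\ge t}k^{-2}\le2/t$,

$$\sum_\tau\|\bar R_\tau\|_F\le\sum_{t=1}^T\sum_{\tau=0}^{T-t}\frac{\|R_{t+\tau,t}\|_F}{T-\tau}\le\sum_{t=1}^T\sqrt{\frac2t}\,\|R_{\cdot t}\|_F.\tag{14}$$

An entire block column of $HJ_mH$ has Frobenius norm

$$\|HJ_m(e_t\otimes\Sigma^{1/2})\|_F\le c_0^2\sqrt\rho,$$

with no dependence on $T$. For independent centered matrices $X_j$ with $\|X_j\|_F\le b_j$, the second-moment identity and the bounded-differences inequality give

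$$\Big\|\,\big\|\textstyle\sum_jX_j\big\|_F\Big\|_{L^p}\lesssim\big(p\textstyle\sum_jb_j^2\big)^{1/2}.\tag{15}$$

Hence $\|R_{\cdot t}\|_F$ has $L^p$ norm $\lesssim\sqrt{p\rho/M}$, and (14) has $L^p$ norm $\lesssim\sqrt{p\rho T/M}$. This proves (3). Markov's inequality and $\log(eT)\le2\sqrt T$ give (4). ∎

### PROOF OF THEOREM 2

Only $\rho$ spatial coordinates are used, so we take $N=\rho$. We use only symmetric terms with lags $T/2\le\tau<T$ and set all other responses to zero. For these lags the pairs $\{t,t+\tau\}$ are disjoint. Thus $A_\tau=D_\tau+D_\tau^\top$ satisfies $\|A_\tau\|=1$, $A_\tau^3=A_\tau$ and $A_\tau^2e_1=e_1$.

*Part (a).* Put $S_\tau=\hat C_\tau^s$ and $h_\tau(\gamma)=\gamma^2/(2\|S_\tau\|)$. As $C_\tau=0$, Assumption 1 holds with $P=1$. Testing against $e_1\otimes v$, where $v=x_{1,1}/\|x_{1,1}\|$, gives

$$\Delta\ge\sum_{\tau\ge T/2}\frac{\|S_\tau v\|^2}{2\|S_\tau\|}.$$

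Fix $\tau$ and let $n=M(T-\tau)$. Then $S_\tau=\frac1{2n}\sum_{j=1}^n(a_jb_j^\top+b_ja_j^\top)$, where all $a_j,b_j$ are independent standard Gaussian vectors and $a_1=x_{1,1}$. Given $a_1$, the vectors $(a_jb_j^\top+b_ja_j^\top)v$ are independent and centered. The first equals $\|a_1\|(I+vv^\top)b_1$ and has second moment $\rho(\rho+3)$. Each other one has second moment $2\rho+2$. Therefore

$$\mathbb E\|S_\tau v\|^2\ge\frac{\rho^2+2n\rho}{4n^2}\ge\frac18\psi(\rho/n)^2 .$$

Lemmas 2 and 3 give $\mathbb E\|S_\tau\|^3\lesssim\psi(\rho/n)^3$. By Cauchy–Schwarz,

$$\mathbb E\frac{\|S_\tau v\|^2}{\|S_\tau\|}\ge\frac{(\mathbb E\|S_\tau v\|^2)^2}{\mathbb E\|S_\tau\|^3}\gtrsim\psi(\rho/n).$$

Summing over $T-\tau=1,\dots,\lfloor T/2\rfloor$ proves (a).

*Part (b).* Label the spatial basis $e_0,\dots,e_{\rho-1}$. Let $d=\min(\rho-1,\lfloor T/2\rfloor)$, and let $\ell$ be the largest power of two with $d\ell\le\lfloor T/2\rfloor$. Then $d\ell\ge T/6$. Among the lags above, choose disjoint intervals $\mathcal T_1,\dots,\mathcal T_d$, each with $\ell$ elements. The Rudin–Shapiro construction [17] provides signs $\epsilon_\tau$ with

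$$\Big|\sum_{\tau\in\mathcal T_j}\epsilon_\tau e^{i\tau\omega}\Big|\le\sqrt{2\ell}\quad\text{for all }j,\omega.$$

Set $\eta=1/(4T)$. For $s\in[-1,1]$, define $C_0(s)=I/2$ and

$$C_\tau(s)=\eta(e_0e_j^\top+e_je_0^\top)+\frac{s\epsilon_\tau}{12\sqrt\ell}\,e_je_j^\top\quad(\tau\in\mathcal T_j),$$

with all other positive lags zero. The spectral density $I/2+2\sum_{\tau\ge1}C_\tau(s)\cos\tau\omega$ differs from $I/2$ by at most $1/4+\sqrt2/6<1/2$ in norm, so it lies between $0$ and $I$.

Let $\mathbb P_s$ be the mixture of the stationary Gaussian processes with lags $C_\tau(1)$ and $C_\tau(-1)$, with weights $(1+s)/2$ and $(1-s)/2$. It is stationary with lags $C_\tau(s)$, and independent copies of its windows satisfy Assumption 2 with $\Sigma=I$.

We use $s=\pm s_0$, where $s_0=1/(4\sqrt M)$. Since $M\ell\ge Td\ell\ge T^2/6$, we have $s_0/(12\sqrt\ell)\le\eta$, so $\|C_\tau(\pm s_0)\|\le2\eta$ for $\tau\ge1$. For the selected lags, take

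$$h_\tau(\gamma)=\frac{\epsilon_\tau\gamma^3}{27\eta^2},\qquad\tilde x=\frac{\mathbf 1_T}{\sqrt T}\otimes e_0 .$$

These responses are 1-Lipschitz on $[-3\eta,3\eta]$. From $e_0^\top C_\tau(s)^3e_0=\eta^2s\epsilon_\tau/(12\sqrt\ell)$, we obtain

$$\tilde x^\top u_0=\frac{s}{324\sqrt\ell}\sum_{\tau\in\cup_j\mathcal T_j}\frac{2(T-\tau)}T .$$

The sum is at least $(d\ell)^2/T\ge T/36$. Hence $\tilde x^\top u_0=\pm a$ under $\mathbb P_{\pm s_0}$, with $a\gtrsim T/\sqrt{M\ell}\ge\sqrt{dT/M}$.

Revealing the mixture labels can only increase the Kullback–Leibler divergence. The divergence between the two samples is thus at most $Ms_0\log\frac{1+s_0}{1-s_0}\le3/16$. By Pinsker's inequality, their total variation distance is below $1/2$. Any test of the sign therefore errs with probability at least $1/4$ under one of the laws. An estimate within distance less than $a$ of $u_0$ determines the sign correctly, which proves (b). ∎

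### PROOF OF THEOREM 3

In both settings, $\hat C_\tau=\sum_ta_{\tau t}x_{t+\tau}x_t^\top$, with weights in $[0,1/n_\tau]$ that sum to one. For disjoint windows, $n_\tau=M(T-\tau)$. For overlapping windows, each product occurs in at most $T-\tau$ windows, so we may take $n_\tau=MT-T+1\ge MT/2$.

Apply Lemma 4 independently to the innovations. Define $J_s$ as in the proof of Theorem 1, and let $y_t=\sum_s\Psi_{t-s}g_s$. By Parseval's identity, every finite segment of $y$ has covariance $\preceq c_0^2I\otimes\Sigma$, and $\sum_k\Psi_k\Psi_k^\top\preceq\Sigma$. The derivation of (13) now applies with

$$\bar R_\tau=\sum_sX_{\tau s},\qquad X_{\tau s}=\sum_ta_{\tau t}\Psi_{t+\tau-s}J_s\Psi_{t-s}^\top .$$

Indeed, the conditional second-moment identity holds for the truncated series and passes to the limit by $L^2$ convergence.

Write $X_{\tau s}=U_1(I\otimes J_s)U_2^\top$, where $U_1$ and $U_2$ are the block rows with blocks $\sqrt{a_{\tau t}}\Psi_{t+\tau-s}$ and $\sqrt{a_{\tau t}}\Psi_{t-s}$. Since $U_1U_1^\top\preceq\Sigma/n_\tau$,

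$$\|X_{\tau s}\|_F^2\le\frac{c_0^4}{n_\tau}\sum_ta_{\tau t}\|\Psi_{t-s}\|_F^2.$$

These bounds sum over $s$ to at most $c_0^4\rho/n_\tau$. By (15), $\|\bar R_\tau\|_F$ has $L^p$ norm $\lesssim\sqrt{p\rho/n_\tau}$. Thus $\|\Delta\|_{L^p}\lesssim\sum_\tau\psi(p\rho/n_\tau)$, which gives both claims. ∎

### PROOF OF THEOREM 4

Let $\|\tilde x\|=1$. In each setting, the full record is Gaussian with covariance $\preceq I\otimes\Sigma$. Lemma 2 therefore applies directly to $E_\tau$, with $n_\tau\ge M(T-\tau)/2$. Taylor's formula for matrix powers gives

$$\|u-u_0-Y\|\le8\beta\sum_\tau\|E_\tau\|^2,\qquad Y=\sum_\tau\mathcal Y_\tau(E_\tau).\tag{16}$$

Here $\mathcal Y_\tau(Z)$ is the sum of $Dh_r(A_r\otimes B_r)[A_r\otimes Z_r]\tilde x$ over the terms at lag $\tau$, with $Z_r=Z^s$ or $Z^a$ as appropriate. Continue each $h_r$ along its tangent lines outside the convex hull of the spectrum; this leaves these derivatives unchanged. The block diagonalization used for (12) then gives $\|\mathcal Y_\tau(Z)\|\le2P\mathcal N_\tau(Z)$.

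Write the $j$-th coordinate of $\mathcal Y_\tau(Z)$ as $\langle\Theta_{j\tau},Z\rangle$. By (8), $Y_j$ is a centered Gaussian quadratic form with matrix

$$U^\top\Big(\sum_\tau W_\tau\otimes\Sigma^{1/2}\Theta_{j\tau}\Sigma^{1/2}\Big)U.$$

The weight matrices $W_\tau$ occupy different diagonals, so the summands are orthogonal in the Frobenius inner product. Consequently,

$$\mathbb E\|Y\|^2\le2\sum_\tau\frac1{n_\tau}\sum_j|\Theta_{j\tau}|_\Sigma^2=2\sum_\tau\frac{\mathbb E\|\mathcal Y_\tau(G)\|^2}{n_\tau},$$

where $G=\Sigma^{1/2}G_0\Sigma^{1/2}$ and $G_0$ has i.i.d. standard Gaussian entries.

The matrix $G/\sqrt\rho$ satisfies (7) with $n=\rho$. Lemma 3 thus gives $\mathbb E\mathcal N_\tau(G)^2\lesssim\rho$, and hence $\mathbb E\|Y\|^2\lesssim P^2\rho\log(eT)/M$. Gaussian polynomials of degree two satisfy $\|Y_j\|_{L^p}\le(p-1)\|Y_j\|_{L^2}$ [18, Thm. 5.10]. By Minkowski's inequality, $\|Y\|$ has $L^p$ norm $\lesssim P\varepsilon$.

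Finally, Lemma 3 and $M\ge\rho$ give

$$\Big\|\sum_\tau\|E_\tau\|^2\Big\|_{L^p}\lesssim\sum_\tau\psi(2p\rho/n_\tau)^2\lesssim\varepsilon^2.$$

Applying Markov's inequality to both quantities and substituting in (16) completes the proof. ∎

## REFERENCES

[1] A. Cavallo, A. Georgoutsos, and E. Isufi, "Spatiotemporal Kronecker covariance neural networks," arXiv:2609.25326, 2026.

[2] S. Sihag, G. Mateos, C. McMillan, and A. Ribeiro, "coVariance neural networks," *NeurIPS*, 2022.

[3] A. Cavallo, M. Sabbaqi, and E. Isufi, "Spatiotemporal covariance neural networks," *ECML PKDD*, 2024.

[4] S. Sihag et al., "Transferability of spatiotemporal coVariance neural networks for multiscale fMRI analysis," arXiv:2612.04584, 2026.

[5] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," *J. Funct. Anal.*, 2011.

[6] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

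[7] V. Koltchinskii, "Asymptotically efficient estimation of smooth functionals of covariance operators," arXiv:1710.09072, 2017.

[8] M. Kabanava and H. Rauhut, "Masked Toeplitz covariance estimation," arXiv:1709.09377, 2017.

[9] A. Lamperski, "Non-asymptotic pointwise and worst-case bounds for classical spectrum estimators," arXiv:2303.11908, 2023.

[10] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression," arXiv:1712.02747, 2017.

[11] N. Zhivotovskiy, "Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle," *Electron. J. Probab.*, 2024.

[12] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588, 2025.

[13] D. M. Hua, A. Song, and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908, 2026.

[14] J. Chen and D. Sanz-Alonso, "Sharp Frobenius-norm concentration for sample moment tensors," arXiv:2608.11084, 2026.

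[15] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] W. Rudin, "Some theorems on Fourier coefficients," *Proc. Amer. Math. Soc.*, 1959.

[18] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
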